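\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathbb N}
\newcommand{\err}{\mathsf{err}}

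\title[Learnability by Optimization]{A Characterization of Multiclass Learnability by Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learnable binary class is learned by a single act of optimization: find a hypothesis that fits the data. With unboundedly many labels this fails, and the learners behind the DS characterization of Brukhim, Carmon, Dinur, Moran and Yehudayoff (2022) examine entire one-inclusion graphs. We determine when optimization is enough. We consider rules that access the class by retrieving boundedly many hypotheses that optimize objectives of their choice. The objectives may be adaptive and random, and may involve many hypotheses jointly. A hereditary family of classes is learnable by such rules if and only if it omits one Boolean cube and one \emph{tree}. Equivalently, its DS dimension stays finite when infinite pseudo-cubes are admitted. We find the optimal error up to an absolute constant, in terms of the DS dimension and a new \emph{tree dimension}. In particular, no such rule learns all classes of DS dimension $1$.

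The same two objects decide which local conditions guarantee learnability. Forbidding finitely many patterns implies PAC learnability if and only if one of the patterns fits in a cube and one of them is a tree. They also decide when learning is possible without breaking the symmetries of a class.
\end{abstract}

\section{Introduction}

The theory of binary classification supplies both a criterion and a method. The criterion is finite VC dimension. The method is empirical risk minimization (ERM), one rule that serves every class and touches the class only by solving an optimization problem over it.

For multiclass classification the criterion is now known. \citet{Nat89} asked whether Boolean cubes are the only obstruction to learning. \citet{DS14} enlarged cubes to finite \emph{pseudo-cubes}. \citet{BCDMY} proved that the resulting DS dimension characterizes PAC learnability, and that the Natarajan dimension does not. Building on \citet{HMMS}, \citet{Pab26} showed that the sample complexity is linear in the DS dimension.

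The method has been harder to find. The worst-case performance of ERM is governed by the graph dimension, which can be infinite for a learnable class \citep{DSBS}. Proper learners can fail \citep{DS14}, and so can their finite aggregations \citep{AHV} and local regularization \citep{Hou}. \citet{DG} study what can and cannot be learned through consistency and ERM oracles. Each of these works concerns a specific template. They leave room for richer uses of optimization, such as searching for several hypotheses that overlap in a prescribed way. They also do not say which problems such methods can solve.

Our starting point is an example of \citet[Example~8]{BCDMY}. It is an infinite tree of hypotheses that satisfies every requirement of a pseudo-cube except finiteness, and it is learnable. The example was given to explain why the definition of the DS dimension insists on finiteness. We show that this tree is exactly what separates learning from optimization.

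\begin{remark}
Our main results concern finite classes, with bounds that are uniform over a family. The statements about infinite classes carry the usual measurability assumptions. Logarithms are binary.
\end{remark}

\subsection{Results}

A \emph{family} is a collection of finite classes that is closed under deleting hypotheses, deleting points, and renaming. Examples are the classes with at most $k$ labels, the classes whose graph dimension or DS dimension is at most $d$, and the finite pieces of one given class.

A learning rule receives the class as part of its input. It has \emph{width} $q$ if each of its predictions rests on at most $q$ hypotheses, in the sense that deleting other hypotheses changes nothing. An algorithm that retrieves at most $q$ hypotheses through optimization calls has width $q$. This includes ERM with a regularizer, bagging and boosting over ERM, and votes among samples from a posterior. The width may depend on the family and on the sample size, but not on the individual class.

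A \emph{tree} is a set of hypotheses that can be grown from one hypothesis by mutations, each of which introduces a new label at one point. The \emph{tree dimension} $d_T$ of a family is the largest $n$ such that the family has every tree on $n$ points. Section~\ref{sec:def} gives the formal definitions.

\begin{atheorem}[Optimization $\equiv$ Omitting a Cube and a Tree]\label{thm:A}
The following are equivalent for a family $\F$.
\begin{enumerate}[(i)]
\item $\F$ is learnable by rules of finite width.
\item The Natarajan dimension and the tree dimension of $\F$ are finite.
\item The DS dimension of $\F$ remains finite when infinite pseudo-cubes are admitted.
\item Every class that is locally in $\F$ has a PAC learner that respects the symmetries of the class.
\item There are finitely many patterns outside $\F$ such that every class that omits them is PAC learnable.
\end{enumerate}
\end{atheorem}

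The last item comes from a classification of all sufficient conditions for learnability that forbid finitely many patterns. For bounded label sets, \citet{BCHL} classified a broad collection of combinatorial dimensions. In that setting large trees are absent automatically, and only cubes matter.

\begin{atheorem}[Local Criteria]\label{thm:B}
Let $\mathcal P$ be a finite set of patterns. The classes that omit all members of $\mathcal P$ are all PAC learnable if and only if some member of $\mathcal P$ is contained in a Boolean cube and some member of $\mathcal P$ is a tree.
\end{atheorem}

The core of Theorem~\ref{thm:A} is a quantitative statement. Let $\varepsilon_\F(m)$ be the infimum, over all randomized rules of finite width, of the worst expected error on $\F$ from $m$ realizable examples.

\begin{theorem}\label{thm:rate}
Let $\F$ be a family, and let $d=\max\{d_{DS}(\F),d_T(\F)\}$. For every $m\ge1$,
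\[
\frac18\min\Bigl\{1,\frac{d-1}{m}\Bigr\}\ \le\ \varepsilon_\F(m)\ \le\ \frac{4d}{m}.
\]
When $d$ is finite, the upper bound is attained by a deterministic optimization algorithm.
\end{theorem}

Without a restriction on the rule, the rate is $d_{DS}/m$. So the tree dimension measures the price of learning by optimization. Trees have DS dimension at most $1$, and an unrestricted learner has error at most $1/(m+1)$ on them. Rules of finite width do not learn them at all.

\begin{theorem}\label{thm:lb}
For all $m,q\ge1$ and every randomized rule of width $q$, there is a tree on $m+1$ points, with at most $2^{(2q+6)^{2m+2}}$ hypotheses, on which the rule has error at least $1/8$ from $m$ examples.
\end{theorem}

\begin{remark}[Scope]
The objectives of a rule may be designed for the family, but not after inspecting the individual class. Some such restriction is needed, because an objective tailored to the class and to the unlabeled data can store a good orientation of the one-inclusion graph; compare \citet{ADDST}. We do not rule out algorithms whose width grows with the number of labels. Theorem~\ref{thm:lb} only bounds this growth from below. The width of our own algorithm is large, and we make no claim about its running time.
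\end{remark}

\subsection{Roadmap}
Section~\ref{sec:def} introduces trees and width. Section~\ref{sec:comb} explains what is gained by omitting one tree: short lists of candidate labels, and control over infinite pseudo-cubes. Section~\ref{sec:main} proves Theorems~\ref{thm:rate} and~\ref{thm:lb}. Its main part is the construction of a finite tree whose root cannot be located by a rule of bounded width. Section~\ref{sec:local} treats local criteria and symmetry, and completes the proofs of Theorems~\ref{thm:A} and~\ref{thm:B}.

\section{The Tree Dimension and Width}\label{sec:def}

\subsection{Patterns, Cubes and Trees}

\begin{notation}
Members of $B\subseteq\Y^n$ are called \emph{words}. The \emph{$i$-edge} of $v\in B$ is the set of words of $B$ that agree with $v$ outside coordinate $i$. A label is always considered together with the point at which it appears.
\end{notation}

A \emph{pattern} is a finite non-empty class $P\subseteq\N^X$ on a finite domain $X\subseteq\N$. A class $\cH\subseteq\Y^\X$ \emph{contains} $P$ if there are an injection $\iota:X\to\X$ and, for each $x\in X$, an injection $\varphi_x$ from the labels used by $P$ at $x$ into $\Y$, with the following property. For every $v\in P$ there is $h\in\cH$ with $h(\iota(x))=\varphi_x(v(x))$ for all $x\in X$. Otherwise $\cH$ \emph{omits} $P$.

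\begin{definition}[Family]
A \emph{family} is a non-empty set $\F$ of patterns such that every pattern contained in a member of $\F$ belongs to $\F$. A class, finite or infinite, is \emph{locally in} $\F$ if every pattern that it contains belongs to $\F$.
\end{definition}

A \emph{p-cube} of dimension $n$ is a non-empty set $B\subseteq\Y^n$ all of whose edges have at least two words. A \emph{pseudo-cube} is a finite p-cube. Projections of p-cubes are p-cubes. We use three dimensions, each a supremum that may be $0$ or $\infty$.
\begin{itemize}
\item[--] The Natarajan dimension $d_N(\F)$ is the largest $n$ with $\{0,1\}^n\in\F$.
\item[--] The DS dimension $d_{DS}(\F)$ is the largest dimension of a pseudo-cube in $\F$.
\item[--] The dimension $d_\infty(\F)$ is the largest dimension of a p-cube that is locally in $\F$. This is the quantity in item (iii) of Theorem~\ref{thm:A}.
\end{itemize}
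Clearly $d_N\le d_{DS}\le d_\infty$. The dimensions of a class are those of the family of patterns that it contains.

\begin{definition}[Tree]
A \emph{full tree} is a pattern whose words can be listed as $v_1,\dots,v_t$ so that the following holds. Each $v_s$ with $s>1$ is obtained from an earlier word $v_{\pi(s)}$ by changing one coordinate $i_s$ to a label that no earlier word has there. Such a change is a \emph{mutation}. A \emph{tree} is a non-empty subset of a full tree.
\end{definition}

Giving new labels to several coordinates at once is a succession of mutations, so it also produces trees. When a point is deleted, the mutations at that point become repetitions. Hence the trees form a family. In phylogenetics they are known as perfect phylogenies; see \citet{Bun}.

A tree has DS dimension at most $1$. Indeed, consider a tree on two points that has at least two words. Its last word has a label that no other word has, so it has no neighbor in the other direction.

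\begin{definition}[Tree Dimension]
The \emph{tree dimension} $d_T(\F)$ is the supremum of all $n\ge1$ such that every tree on $n$ points belongs to $\F$. It is $0$ if there is no such $n$.
\end{definition}

\begin{example}[Between ERM and Learnability]
The tree dimension is $0$ exactly when the number of labels per point is bounded.

The tree dimension is at most the graph dimension. To see this, start from one word on $n$ points, and for $i=1,\dots,n$ add a mutation at $i$ of every word obtained so far. Each set of points is then the set where some word disagrees with the initial word.

The converse fails. Consider the hypotheses $h_Q$, for finite $Q\subseteq\N$, where $h_Q(x)=Q$ if $x\in Q$ and $h_Q(x)=\star$ otherwise. This class has infinite graph dimension \citep{DSBS}. Only the label $\star$ is shared by two of its hypotheses. So it omits the square $\{0,1\}^2$ and the tree $\{12,32,34,54\}$, and Theorem~\ref{thm:A} applies to it.
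\end{example}

\begin{example}[The Free Class]\label{ex:free}
Let $X$ be $[n]$ or $\N$, and let $\Gamma$ be the free group on generators $(a_i)_{i\in X}$. Let $\Gamma_i$ be generated by all $a_j$ with $j\ne i$. The \emph{free class} consists of the words $(g\Gamma_i)_{i\in X}$ for $g\in\Gamma$. It is an algebraic version of the example of \citet{BCDMY}.

Right multiplication by $a_i^{\pm1}$ changes coordinate $i$ and nothing else. If a reduced word $g$ ends with $a_i^{\pm1}$, then all other elements of $g\Gamma_i$ are longer than $g$. So, when a finite prefix-closed set of reduced words is listed by length, each step is a mutation. It follows that every pattern contained in the free class is a tree. For $X=[n]$ the free class is a p-cube, and therefore $d_T\le d_\infty$.
\end{example}

We use two known facts. An \emph{orientation} of $B$ picks one word in each edge, called its \emph{head}.

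\begin{fact}[\citealp{Pab26}]\label{fact:orient}
A finite set $B\subseteq\Y^n$ of DS dimension at most $d$ has an orientation in which each word is the head of all but at most $d$ of its $n$ edges.
\end{fact}

This is the density bound in Theorem~1 of that paper, combined with the standard passage from density to orientations by Hall's theorem.

\begin{fact}[\citealp{DS14}; see also {\citealp[Section~3]{BCDMY}}]\label{fact:log}
A class with at most $p\ge2$ labels at each point satisfies $d_{DS}\le5d_N\log p$.
\end{fact}

\subsection{Rules of Finite Width}

\begin{definition}[Width]\label{def:width}
A \emph{deterministic rule of width $q$} receives a pattern $\cH$, a labeled sample $S$ and a test point $x$. Its \emph{output} is a pair $(W,\hat y)$, consisting of a \emph{witness} $W\subseteq\cH$ with $|W|\le q$ and a prediction $\hat y$. It must be \emph{stable}: for every pattern $\cH'$ with $W\subseteq\cH'\subseteq\cH$, its output on $(\cH',S,x)$ is again $(W,\hat y)$. A \emph{randomized rule of width $q$} is a deterministic rule of width $q$ that is selected by a random seed, independently of the input.
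\end{definition}

A rule may abstain, which counts as an error. Stability is the axiom of independence of irrelevant alternatives. It resembles stable sample compression \citep{BHMZ}, with the class in the role of the sample.

An \emph{optimization call} specifies an integer $r$ and a linear order on all $r$-tuples of functions from the domain to $\N$. It returns the first tuple that lies in $\cH^r$. The order may depend on the domain, on $S$ and $x$, on the seed, and on earlier answers. An \emph{optimization algorithm} accesses $\cH$ only through such calls.

If the sum of the values of $r$ is always at most $q$, then the algorithm has width $q$. Its witness is the set of all returned hypotheses, since deleting other hypotheses changes none of the answers. Sampling is a special case. To draw $h\in\cH$ with probability proportional to a weight $\omega(h)>0$, attach an independent exponential variable $E_h$ to every function and minimize $E_h/\omega(h)$.

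Let $\err_m(\A,\cH)$ be the supremum, over targets $h\in\cH$ and distributions on the domain, of the probability that $\A$ errs on a random test point after seeing $m$ independent examples labeled by $h$. Then
\[
\varepsilon_\F(m)=\inf_{\A}\ \sup_{\cH\in\F}\ \err_m(\A,\cH),
\]
where $\A$ ranges over randomized rules of all finite widths. The family is \emph{learnable by rules of finite width} if $\varepsilon_\F(m)\to0$. By Markov's inequality this agrees with the usual PAC requirement.

All our lower bounds pass through the following routine step.

\begin{lemma}[Unseen Points]\label{lem:unseen}
Let $n\ge2$. Let $(\cH,h)$ be a random class and target, with finitely many possible values, whose domain includes $[n]$. Suppose that for every sequence of $m$ points of $[n]$, and every $x\in[n]$ outside this sequence, the learner $\A$ errs at $x$ with probability at least $1/2$. Then $\err_m(\A,\cH)\ge\frac18\min\{1,\frac{n-1}m\}$ for some value of $\cH$.
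\end{lemma}

\begin{proof}
Give each of the points $2,\dots,n$ mass $\theta=1/(2\max\{m,n-1\})$, and give the rest to the point $1$. The test point is unseen with probability at least $(n-1)\theta(1-\theta)^m\ge(n-1)\theta/2$. The average error is therefore at least $(n-1)\theta/4$.
\end{proof}

\section{Trees, Lists and Infinite Pseudo-cubes}\label{sec:comb}

Throughout this section, $T$ is a full tree on $n$ points with $t\ge2$ words, parents $\pi(s)$ and directions $i_s$. We call $c$ a \emph{child} of $s$ if $\pi(c)=s$.

The idea is to try to grow $T$ out of each word of a class. The place where the attempt fails singles that word out from all but a few words in one of its edges.

For $B\subseteq\Y^n$, define subsets $B^{(t)},\dots,B^{(1)}$ of $B$, in this order, as follows.
\begin{quote}
A word $v\in B$ belongs to $B^{(s)}$ if, for every child $c$ of $s$, the $i_c$-edge of $v$ has at least $t$ words from $B^{(c)}$.
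\end{quote}
These sets increase with $B$. Membership in them has a bounded certificate:
\begin{equation}\label{eq:cert}
v\in B^{(s)}\quad\Longrightarrow\quad v\in G^{(s)}\text{ for some }G\subseteq B\text{ with }|G|\le t^t.
\end{equation}
Indeed, unfolding the definition uses at most $t^{\,j}$ words for each descendant of $s$ at distance $j\le t-1$.

The \emph{list} $\Lambda(e)$ of an $i$-edge $e$ consists of the labels at $i$ of the words in $e\cap B^{(c)}$, over all $c$ for which $|e\cap B^{(c)}|<t$. It has at most $t^2$ labels, even when $e$ is infinite.

\begin{lemma}[An Omitted Tree Yields Lists]\label{lem:list}
Suppose that a non-empty set $B\subseteq\Y^n$ omits $T$. Then every $v\in B$ has a direction $i$ such that $v(i)$ is in the list of the $i$-edge of $v$. Moreover, some edge of $B$ has fewer than $t$ words.
\end{lemma}

\begin{proof}
We first show that $B^{(1)}$ is empty. Suppose that $u_1\in B^{(1)}$. For $s=2,\dots,t$, the $i_s$-edge of $u_{\pi(s)}$ has $t$ words from $B^{(s)}$, and their labels at $i_s$ are distinct. Choose $u_s$ among them with a label at $i_s$ that none of $u_1,\dots,u_{s-1}$ has. The words $u_1,\dots,u_t$ arise by the same sequence of mutations as $T$. So $B$ contains $T$, a contradiction.

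Given $v\in B$, let $s$ be the largest index with $v\notin B^{(s)}$. For some child $c$ of $s$, the $i_c$-edge of $v$ has fewer than $t$ words from $B^{(c)}$. Since $c>s$, one of these words is $v$.

Finally, if all edges had at least $t$ words, then $B^{(s)}=B$ for all $s$, by downward induction. This is false for $s=1$.
\end{proof}

A small edge confines one coordinate to few labels. Doing this repeatedly turns a p-cube into a pseudo-cube over a small alphabet.

\begin{prop}[Cubes or Trees]\label{prop:dich}
Let $\F$ be a family with $T\notin\F$. Then
\[
d_\infty(\F)\le n\cdot\min\{d_{DS}(\F),\ 5d_N(\F)\log t\}+n-1.
\]
In particular, $\max\{d_{DS},d_T\}\le d_\infty\le(d_{DS}+1)(d_T+1)-1$ for every family.
\end{prop}

\begin{proof}
Let $B_0$ be a p-cube of dimension $rn$ that is locally in $\F$. Split its coordinates into $r$ blocks of size $n$. We define non-empty sets $B_0\supseteq B_1\supseteq\dots\supseteq B_r$. The projection of $B_{a-1}$ to block $a$ omits $T$. By Lemma~\ref{lem:list}, it has an edge with fewer than $t$ words, in some direction $j_a$. Let $B_a$ be the set of words of $B_{a-1}$ whose projection lies in this edge.

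The set $B_r$ is obtained from $B_0$ by fixing all coordinates other than $j_1,\dots,j_r$. Its projection to these $r$ coordinates is therefore a p-cube. It has fewer than $t$ labels at each point, so it is a pseudo-cube. This gives $r\le d_{DS}(\F)$, and Fact~\ref{fact:log} gives $r\le5d_N(\F)\log t$.

For the last assertion, suppose that $d_T$ is finite. Some tree on $d_T+1$ points is missing from $\F$, and so is every full tree that includes it. The lower bound was noted in Section~\ref{sec:def}.
\end{proof}

\begin{remark}
A bound of this type for $d_{DS}$ alone can also be derived from list learning. Finite sets with large edges define the list DS dimensions of \citet{CP}, and \citet{LHJG} bound the DS dimension in terms of these and the Natarajan dimension. Proposition~\ref{prop:dich} applies to infinite p-cubes as well. The lists of Lemma~\ref{lem:list} have the additional feature~\eqref{eq:cert}, which our algorithm needs.
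\end{remark}

\section{Finite Width $\equiv$ Finite DS and Tree Dimensions}\label{sec:main}

\subsection{Outline}

The algorithm follows the two-stage plan of \citet{BCDMY}. It first computes a menu of labels for each point, and then learns inside the menus. The difference is in the first stage. Their menus come from orienting whole one-inclusion graphs. Ours come from Lemma~\ref{lem:list}, and can be found by optimization calls. Once the menus are known, the relevant part of the class has bounded size and can be retrieved in full.

For the lower bound we would like the target to look like each of its neighbors. In the free class it does. A finite tree, however, has leaves, and a single optimization call can return a leaf that shares labels with the target. Sampling can also compare the sizes of different branches. A ball in the free class thus leaks information about its center.

We hide the boundary behind decoys. A witness has few words, so a long path to the boundary has a stretch from which no word of the witness branches off. Along this stretch at least two coordinates change. We attach many branches that change these two coordinates at once, and each of them imitates whatever lies beyond the stretch. By stability and symmetry, the rule is unlikely to prefer the original to the imitations. The decoys have a boundary of their own, which we hide behind branches that change three coordinates at once. This process ends after $n$ levels.

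\subsection{The Algorithm}\label{sec:alg}

Suppose that $d_{DS}=d_{DS}(\F)$ and $d_T=d_T(\F)$ are finite. Let $n=d_T+1$, and fix a full tree $T\notin\F$ on $n$ points with $t\ge2$ words. Let $\cH$ be locally in $\F$. The algorithm splits its $m$ examples into samples $S_1,S_2$ of size $\ell=\lfloor m/2\rfloor$. It abstains if the examples contradict each other.

\subsubsection*{The Menus}
If $x$ appears in $S_1$, then $\mu(x)$ consists of its label. Otherwise, consider all sequences $z$ of $n$ distinct points that consist of $x$ and $n-1$ points of $S_1$. For each $z$, let $e_z$ be the edge of $\cH|_z$, in the direction of $x$, that agrees with $S_1$. If there is no such edge, skip $z$. Let $\mu(x)$ be the union of the lists $\Lambda(e_z)$. Every menu has at most $p=nm^{n-1}t^2$ labels.

\subsubsection*{The Prediction at a Point $x$}
\begin{enumerate}
\item Discard from $S_2$ the examples whose label is outside their menu.
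\item If $x$ appears in a remaining example, return its label.
\item Let $Z$ be the set consisting of $x$ and the remaining points. Let
\[
C=\cH|_Z\cap\prod_{x'\in Z}\mu(x').
\]
\item Choose an orientation of $C$ as in Fact~\ref{fact:orient}. Take either the lexicographically first one or a uniformly random one.
\item Return the label at $x$ of the head of the edge that agrees with the remaining examples. If there is no such edge, abstain.
\end{enumerate}

\begin{prop}[Learning by Optimization]\label{prop:ub}
The algorithm has error at most $2(d_{DS}+d_T)/m$. On patterns, it is an optimization algorithm whose width depends only on $m$, $n$ and $t$.
\end{prop}

\begin{proof}
We apply the leave-one-out argument of \citet{HLW} twice.

Fix $\ell+1$ realizable examples. Call an example \emph{missed} if its label is outside the menu computed from the other $\ell$. The point of a missed example is not repeated. If there were $n$ missed examples, then their points $z$ and their labels $v\in\cH|_z$ would contradict Lemma~\ref{lem:list}. By exchangeability, the label of the test point lies outside its menu with probability at most $d_T/(\ell+1)$.

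Now fix $S_1$ and another $\ell+1$ realizable examples. Let $I$ be the set of those among them whose labels lie in their menus. Suppose that an example of $I$ serves as the test and the other $\ell$ serve as $S_2$. If its point is repeated, then the prediction is correct. Otherwise, $Z$ is the set of points of $I$, whichever example is tested. So the set $C$ and the law of its orientation are the same for all these tests. The labels of $I$ form a word of $C$, and the algorithm errs only if this word is not the head of the relevant edge. That happens for at most $d_{DS}$ examples. Altogether, the error is at most $(d_T+d_{DS})/(\ell+1)\le2(d_T+d_{DS})/m$.

It remains to bound the width. The algorithm needs at most $m+1$ menus. For each relevant sequence $z$ and each $c\le t$, ask for a tuple $G$ of $t^{t+1}$ hypotheses that maximizes the following score: the number of words of $(G|_z)^{(c)}$ that agree with $S_1$, truncated at $t$. Break ties by a fixed order. By monotonicity and~\eqref{eq:cert}, the optimal score equals the score of $\cH$ itself. When it is less than $t$, the answer reveals all words of $e_z\cap(\cH|_z)^{(c)}$. So these calls determine the menus. Finally, ask for $p^{m+1}$ hypotheses that realize as many words of $\prod_{x'\in Z}\mu(x')$ as possible. The answer determines $C$.
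\end{proof}

\subsection{A Tree That Hides Its Root}\label{sec:hide}

Fix $n\ge2$ and $q\ge1$, and let $R=q+2$.

\subsubsection*{The Construction}
The integers $K_1,\dots,K_n$ are chosen below. A \emph{step} is a pair $(J,k)$ with $\emptyset\ne J\subseteq[n]$ and $k\in[K_{|J|}]$. Its \emph{support} is $J$ and its \emph{size} is $|J|$. A \emph{node} is a finite sequence of steps with two properties.
\begin{enumerate}[(N1)]
\item The support of a step is never contained in the support of the next step.
\item For each $j$, a block of consecutive steps of size at most $j$ has at most $R$ steps of size exactly $j$.
\end{enumerate}
Both properties pass to blocks of consecutive steps. The empty sequence $\varnothing$ is the \emph{root}. A node is \emph{below} $w$ if it has $w$ as a prefix, equality allowed. The \emph{level} of a node is the largest size of its steps, and the root has level $0$.

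Let $N_j$ be the number of nodes of level at most $j$. Thus $N_0=1$. Each such node consists of at most $R+1$ nodes of level at most $j-1$, separated by steps of size $j$. Therefore
\begin{equation}\label{eq:N}
N_j\le(2^nK_jN_{j-1})^{R+1}.
\end{equation}
The number $N_{j-1}$ depends only on $K_1,\dots,K_{j-1}$, so we may set
\begin{equation}\label{eq:K}
L_j=2n\,2^n(q+1)^2N_{j-1}\qquad\text{and}\qquad K_j=(q+1)L_j.
\end{equation}

Each node $u$ defines a word $h_u$ on $[n]$. The label $h_u(i)$ is the longest prefix of $u$ whose last step has $i$ in its support. If there is no such prefix, it is the root. We write this label as $(i,w)$, where $w=h_u(i)$, and say that it is \emph{born} at $w$. A label born at $w$ occurs only below $w$.

Appending a step $(J,k)$ gives new labels to the coordinates in $J$ and keeps the others. So
\[
\T=\{h_u: u\text{ is a node}\}
\]
is a tree, once its labels are numbered by integers. Distinct nodes have distinct words, and we identify the two. The target is the root.

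\subsubsection*{Symmetrization}
Let $\A$ be a randomized rule of width $q$. Fix a sample $S$ labeled by the root, and a point $x$ that does not appear in $S$. A \emph{renaming} permutes the labels of $\T$ at each point, and fixes all other possible predictions. Let $\sigma$ be a uniformly random renaming. For non-empty $G\subseteq\T$, define
\[
\mathsf{out}(G)=\sigma^{-1}\A(\sigma G,\sigma S,x),
\]
with the same $\sigma$ and the same seed for all $G$. We use two properties.
\begin{description}
\item[Stability] If the witness of $\mathsf{out}(\T)$ lies in $G$, then $\mathsf{out}(G)=\mathsf{out}(\T)$.
\item[Symmetry] If a renaming $\tau$ preserves $G$ and fixes the labels of $S$, then it preserves the law of $\mathsf{out}(G)$. This follows by replacing $\sigma$ with $\sigma\tau$.
\end{description}
From now on, $(W,\hat y)=\mathsf{out}(\T)$.

\begin{prop}[The Root Is Hidden]\label{prop:hide}
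$\Pr[\hat y=h_\varnothing(x)]\le1/2$.
\end{prop}

\subsubsection*{Branches and Their Decoys}
Let $c_j(u)$ be the number of steps of size $j$ in the longest prefix of $u$ that has level at most $j$. By (N2), $c_j(u)\le R$. Call $u$ \emph{$j$-extreme} if $c_j(u)=R$. These nodes form the boundary at level $j$. No node is $n$-extreme, because by (N1) only the first step of a node can have size $n$.

Let $J\subseteq[n]$ have size $j\ge1$, and let $w$ be a node of level at most $j-1$. The \emph{branch} $D=D(w,J)$ is the set of nodes $w\beta$ such that
\begin{itemize}
\item[--] $w\beta$ is not $j$-extreme, and
\item[--] $\beta$ is empty, or the support of its first step does not contain $J$.
\end{itemize}
The branch includes $w$, and it includes every node between $w$ and one of its members. The labels of $w$ at the points outside $J$ are called \emph{shared}. All other labels that occur in $D$ are \emph{private} to $D$. So the private labels are the labels of $w$ at the points of $J$, and the labels born at nodes of $D\setminus\{w\}$.

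Let $w^*$ be obtained from $w$ by deleting the longest suffix all of whose steps have support inside $J$. For $k\in[K_j]$, define
\[
w_k=w^*(J,k)\qquad\text{and}\qquad D_k=\{w_k\beta: w\beta\in D\}.
\]

\begin{claim}[Decoys]\label{claim:copies}
The members of $D_k$ are nodes. The map $w\beta\mapsto w_k\beta$ fixes the shared labels, and replaces the private labels of $D$ injectively by labels born below $w_k$. We call the latter \emph{private} to $D_k$. The sets of private labels of $D,D_1,\dots,D_{K_j}$ are pairwise disjoint.
\end{claim}

\begin{proof}
Let $w\beta\in D$. Property (N1) holds for $w^*(J,k)\beta$ by the choice of $w^*$ and the condition on the first step of $\beta$.

For (N2), consider a block of steps of size at most $j'$. If it avoids the new step $(J,k)$, then it lies in $w^*$ or in $\beta$, and there is nothing to prove. Otherwise $j'\ge j$, while all steps of $w^*$ have size less than $j$. If $j'>j$, then the steps of size $j'$ lie in a block of $\beta$. If $j'=j$, then there are at most $1+c_j(w\beta)\le R$ steps of size $j$.

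Next, compare the labels of $w\beta$ and $w_k\beta$ at a point $i$. If $i$ is in the support of some step of $\beta$, then these labels are $w\beta'$ and $w_k\beta'$ for the same non-empty prefix $\beta'$ of $\beta$. Otherwise they are $h_w(i)$ and $h_{w_k}(i)$. For $i\notin J$ these two are equal. For $i\in J$ the second is $w_k$. This proves the statement about the map.

No node is below two of the nodes $w_k$. A private label of $D$ is born at a prefix of $w$ or at a node of $D$. A prefix of $w$ has level less than $j$, so it is not below $w_k$. A node of $D$ is not below $w_k$ either. If $w^*\ne w$, then its step after $w^*$ has size less than $j$. If $w^*=w$, then this step, when it exists, does not have support $J$.
\end{proof}

Call the pair $(w,J)$ \emph{admissible} if no private label of $D$ occurs in $S$. An output \emph{touches} $D$ if a private label of $D$ occurs in its witness or is its prediction at $x$. Touching $D_k$ is defined in the same way. Let $\E(w,J)$ be the event that
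\begin{enumerate}[(a)]
\item every node of $W$ that carries a private label of $D$ belongs to $D$, and
\item $(W,\hat y)$ touches $D$.
\end{enumerate}

\begin{lemma}[A Branch Is Lost Among Its Decoys]\label{lem:decoy}
If $(w,J)$ is admissible and $|J|=j$, then $\Pr[\E(w,J)]\le(q+1)^2/L_j$.
\end{lemma}

\begin{proof}
Split $[K_j]$ into $q+1$ groups of size $L_j$. For a group $I$, let $O_I$ be the set of nodes that carry no private label of $D$ and are not below any $w_k$ with $k\in I$. Let
\[
G_I=O_I\cup D\cup\bigcup_{k\in I}D_k.
\]
A node of $O_I$ carries no private label of any of the $L_j+1$ sets $D$ and $D_k$, $k\in I$. The same is true of $S$, by admissibility and because its labels are born at the root. So by Claim~\ref{claim:copies}, for each $k\in I$, exchanging the private labels of $D$ and $D_k$ is a renaming that preserves $G_I$ and fixes the labels of $S$.

By symmetry, $\mathsf{out}(G_I)$ touches each of the $L_j+1$ sets with the same probability. Each node of $G_I$ carries private labels of at most one of them, so an output touches at most $q+1$ of them. Hence
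\[
\Pr[\mathsf{out}(G_I)\text{ touches }D]\le\frac{q+1}{L_j+1}.
\]

Now suppose that $\E(w,J)$ occurs. Since $|W|\le q$, there is a group $I$ such that no node of $W$ is below any $w_k$ with $k\in I$. By (a), $W\subseteq O_I\cup D\subseteq G_I$. By stability and (b), $\mathsf{out}(G_I)$ touches $D$. A union bound over the $q+1$ groups proves the lemma.
\end{proof}

\begin{lemma}[A Correct Prediction Isolates a Branch]\label{lem:isolate}
If $\hat y=h_\varnothing(x)$, then $\E(w,J)$ occurs for some admissible pair $(w,J)$.
\end{lemma}

\begin{proof}
Let $j\in[n]$ be the least index such that no node of $W$ is $j$-extreme. It exists because no node is $n$-extreme.

We start with an observation about any branch $D=D(w,J)$ with $|J|=j$.
\begin{equation}\label{eq:obs}
\text{If $w\beta\in W$ carries a private label of $D$, then $w\beta\in D$.}
\end{equation}
Indeed, $w\beta$ is not $j$-extreme. If the label is the label of $w$ at some $i\in J$, then no step of $\beta$ has $i$ in its support. If the label is born at a node $w\beta'\in D\setminus\{w\}$, then $\beta$ and $\beta'$ have the same first step. In both cases $\beta$ does not begin with a step whose support contains $J$.

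\emph{Case $j=1$.} Take $w=\varnothing$ and $J=\{x\}$. The only private label born at the root is $(x,\varnothing)$. So the pair is admissible, and the prediction gives (b). Every node is below the root, so~\eqref{eq:obs} gives (a).

\emph{Case $j>1$.} Some $u\in W$ is $(j-1)$-extreme. Let $u_1,\dots,u_R$ be the prefixes of $u$ that end with the $R$ steps counted by $c_{j-1}(u)$, in increasing order. They have level $j-1$.

Walk from the root to $u$, and count the nodes of $W$ below the current node. This count never increases and stays between $1$ and $q$. So it drops in at most $q-1$ steps. There are $q$ nodes among $u_2,\dots,u_{R-1}$, so one of them, $w$, is reached without a drop. Let $w^-$ be $w$ without its last step. Then $w^-$ is not the root, and
\begin{equation}\label{eq:gap}
\text{every node of $W$ below $w^-$ is below $w$.}
\end{equation}

Let $J_0$ be the support of the last step of $w$. By (N1), the support of the last step of $w^-$ has a point $i_0\notin J_0$. Let $J=J_0\cup\{i_0\}$, which has size $j$, and let $D=D(w,J)$.

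The labels of $w$ at $J_0$ are born at $w$, and its label at $i_0$ is born at $w^-$. So every private label of $D$ is born below $w^-$. In particular, the pair is admissible. A node of $W$ that carries a private label is below $w^-$. It is below $w$ by~\eqref{eq:gap}, and it is in $D$ by~\eqref{eq:obs}. This is (a).

Finally, $w$ is a proper prefix of $u_R$. So the step of $u$ that follows $w$ has size at most $j-1$, and its support does not contain $J$. The node $u$ is not $j$-extreme, and hence $u\in D\setminus\{w\}$. The labels born at $u$ are private, which gives (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
There are at most $2^nN_{j-1}$ pairs $(w,J)$ with $|J|=j$. By the last two lemmas and~\eqref{eq:K},
\[
\Pr[\hat y=h_\varnothing(x)]\le\sum_{j=1}^n2^nN_{j-1}\cdot\frac{(q+1)^2}{L_j}=\frac12.\qedhere
\]
\end{proof}

\subsection{Wrapping-up}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
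By Proposition~\ref{prop:hide}, the random pair $(\sigma\T,\sigma h_\varnothing)$ satisfies the assumption of Lemma~\ref{lem:unseen}. So, for every $n\ge2$, some renaming $\sigma$ satisfies
\begin{equation}\label{eq:lb}
\err_m(\A,\sigma\T)\ge\frac18\min\Bigl\{1,\frac{n-1}m\Bigr\}.
\end{equation}
For $n=m+1$ this is $1/8$.

To bound the size of the tree, let $M=2n4^n(q+1)^3$. By~\eqref{eq:N} and~\eqref{eq:K}, $N_j\le(MN_{j-1}^2)^{q+3}$. Therefore $MN_j\le(MN_{j-1})^{2q+6}$, and $\log N_n\le(2q+6)^n\log M$. Also
\[
\log M\le3n+3\log(q+1)\le n(2q+6)\le(2q+6)^n.
\]
So $\log|\T|\le(2q+6)^{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The upper bound is Proposition~\ref{prop:ub}. For the lower bound, it suffices to prove $\varepsilon_\F(m)\ge\frac18\min\{1,\frac{n-1}m\}$ for every integer $2\le n\le d$.

If $n\le d_T(\F)$, then for every $q$, all renamings of $\T$ belong to $\F$. So~\eqref{eq:lb} applies to every rule of finite width.

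If $n\le d_{DS}(\F)$, take a uniformly random target in an $n$-dimensional pseudo-cube in $\F$. Given its labels outside any point $x$, its label at $x$ is uniform over at least two values. So Lemma~\ref{lem:unseen} applies to every learner.
\end{proof}

\section{Local Criteria $\equiv$ Forbidding a Cube and a Tree}\label{sec:local}

\subsection{Outline}

Proposition~\ref{prop:dich} shows that forbidding a cube and a tree is sufficient for learnability. It remains to see that a finite list of forbidden patterns must include a tree, although trees are easy to learn. For this we need non-learnable classes whose small pieces are all trees. \citet{BCDMY} obtained pseudo-cubes without squares from the complexes of \citet{JS03}. We need to exclude all short cycles. Complexes of this kind were constructed by \citet{JS06} and by \citet{Otto}, and we use Otto's formulation.

\subsection{Pseudo-cubes That Look Like Trees}

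The \emph{graph} of a hypergraph joins two vertices if they lie in a common hyperedge. A \emph{cover} of a hypergraph $V$ is a hypergraph $\hat V$ with a map $\rho$ on vertices that has the following properties. It maps each hyperedge of $\hat V$ bijectively onto a hyperedge of $V$, and every hyperedge of $V$ is such an image. Moreover, for all hyperedges $\hat f$ of $\hat V$ and $g$ of $V$, there is a hyperedge $\hat g$ with $\rho(\hat g)=g$ and $\rho(\hat f\cap\hat g)=\rho(\hat f)\cap g$.

\begin{theorem}[\citealp{Otto}]\label{thm:otto}
For every $N$, every finite hypergraph has a finite cover whose graph has no induced cycle of length between $4$ and $N$.
\end{theorem}

\begin{prop}[Locally a Tree]\label{prop:girth}
For all $n$ and $s$, there is an $n$-dimensional pseudo-cube in which every non-empty set of at most $s$ words is a tree.
\end{prop}

\begin{proof}
View $\{0,1\}^n$ as a hypergraph on $[n]\times\{0,1\}$, with one hyperedge for each word. Take the cover given by Theorem~\ref{thm:otto} for $N=ns$. Color each of its vertices by the first coordinate of its image. Each hyperedge has one vertex of each color, so it is a word whose labels are vertices. The last property of a cover gives each word a neighbor in each direction. So these words form a pseudo-cube.

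Let $P$ be a non-empty set of at most $s$ words. The graph induced on their labels has at most $N$ vertices, so it is chordal. We now use the classical link between chordal graphs and phylogenies \citep{Bun}. The maximal cliques of a chordal graph can be ordered as $Q_1,\dots,Q_r$ so that, for each $a>1$, the set $Q_a\cap(Q_1\cup\dots\cup Q_{a-1})$ lies in a single $Q_b$ with $b<a$.

A clique has at most one vertex of each color. Complete each $Q_a$ to a word $g_a$ by using entirely new labels for its missing colors. At each point, $g_a$ either agrees with $g_b$ or has a label that no earlier word has. So $\{g_1,\dots,g_r\}$ is a tree. Every word of $P$ is a maximal clique, and hence $P$ is a tree.
\end{proof}

\subsection{Symmetry}

A \emph{symmetry} of $\cH\subseteq\Y^\X$ is a collection $\sigma=(\sigma_x)_{x\in\X}$ of permutations of $\Y$ that maps $\cH$ onto itself. A randomized learner for $\cH$ \emph{respects the symmetries} if, for all symmetries $\sigma$, the law of its prediction on $(\sigma S,x)$ is the image under $\sigma_x$ of the law of its prediction on $(S,x)$. It may abstain, and its access to $\cH$ is unrestricted. Every method that ignores the names of the labels has this property.

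\begin{prop}[Learning May Require Breaking Symmetry]\label{prop:sym}
The free class on $\N$ has DS dimension $1$. Every learner that respects its symmetries has error at least $1/8$ at every sample size.
\end{prop}

\begin{proof}
The class has more than one hypothesis, and all its patterns are trees. So its DS dimension is $1$.

Let the target be the word of the identity of $\Gamma$, and suppose that the point $i$ is not in the sample. Left multiplication by $a_i$ is a symmetry. It fixes the labels $\Gamma_j$ for $j\ne i$, so it fixes the sample. The learner therefore predicts $\Gamma_i$ and $a_i\Gamma_i$ at $i$ with equal probability. It errs with probability at least $1/2$, and Lemma~\ref{lem:unseen} applies with $n=m+1$.
\end{proof}

\subsection{Wrapping-up}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Suppose that $\mathcal P$ has a member contained in a cube and a member that is a tree. A class that omits both has finite Natarajan dimension and omits a full tree. Its DS dimension is finite by Proposition~\ref{prop:dich}. It is PAC learnable by the characterization of \citet{BCDMY}.

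If no member of $\mathcal P$ is contained in a cube, then the non-learnable class $\{0,1\}^\N$ omits all of $\mathcal P$.

Suppose that no member of $\mathcal P$ is a tree. Let $s$ bound the number of words in its members. For each $n$, let $B_n$ be given by Proposition~\ref{prop:girth}. Following \citet{BCDMY}, place these pseudo-cubes on disjoint domains, extend their words by a new label $\star$, and let $\cH$ be their union. The DS dimension of $\cH$ is infinite, so it is not learnable.

Take at most $s$ hypotheses of $\cH$. Those that come from $B_n$ lie in a full tree on the domain of $B_n$, which we may take to avoid $\star$. Each of these full trees can be grown from the all-$\star$ word, by first mutating all points of its domain. So every pattern with at most $s$ words that is contained in $\cH$ is a tree. Hence $\cH$ omits all of $\mathcal P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
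By Proposition~\ref{prop:dich} and the inequalities $d_N\le d_{DS}\le d_\infty$ and $d_T\le d_\infty$, each of (ii) and (iii) is equivalent to the finiteness of $\max\{d_{DS},d_T\}$. By Theorem~\ref{thm:rate}, so is (i).

Assume these conditions, and let $\cH$ be locally in $\F$. Run the algorithm of Section~\ref{sec:alg} with a uniformly random orientation. Neither the menus nor the law of the orientation refer to the names of the labels. So this learner respects the symmetries, and Proposition~\ref{prop:ub} gives (iv).

Conversely, if $d_N(\F)=\infty$, then $\{0,1\}^\N$ is locally in $\F$ and has no PAC learner. If $d_T(\F)=\infty$, then the free class on $\N$ is locally in $\F$, and Proposition~\ref{prop:sym} applies. So (iv) implies (ii).

Finally, (ii) says that some cube and some tree are missing from $\F$. By Theorem~\ref{thm:B}, this is equivalent to (v).
\end{proof}

\end{document}
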